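# ON THE GLIVENKO–CANTELLI THEOREM IN GROWING DIMENSION UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be possibly dependent random vectors in $\mathbb R^p$ with a common distribution function $F$. With $\le$ understood coordinatewise, put

$$F_n(x)=\frac1n\sum_{t=1}^n1_{[X_t\le x]},\qquad \Delta_n(C)=\sup_{x\in C}|F_n(x)-F(x)|.$$

For fixed $p$ and compact $C$, Rahmania [13] bounded $\Delta_n(C)$ in two parallel theorems, one for $\alpha$-mixing and one for absolutely regular observations. Both proofs cover $C$ by small cubes, whose number is exponential in $p$. This suggests a question. How fast may $p$ grow with $n$, and is the answer the same for the two kinds of mixing?

Much more is now known in fixed dimension (see Rio [14], Bücher [6], Zähle [17]). Under absolute regularity, the coupling and blocking methods of Berbee [4] and Yu [16] also settle growing dimension: $p=o(n)$ suffices at any mixing rate.

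Under $\alpha$-mixing, the results known to us that handle exponentially many functions need geometric or stretched exponential rates. See Merlevède, Peligrad and Rio [12], Chang, Chen and Wu [7], Hill [11], and Dedecker, Kroll, Merlevède and Wendler [8]. At polynomial rates the conditions involve the number of brackets instead of its logarithm (Andrews and Pollard [2]). A Fuk–Nagaev inequality [14] summed over the $2^p$ vertices of a box allows only $p=O(\log n)$.

Our main results concern boxes $C$ whose sides have bounded total marginal probability, with no other assumption on $F$. On such boxes, convergence holds for every $\alpha$-mixing rate, however slow, if and only if $p\le n^{1-\delta}$ eventually, for some $\delta>0$. Thus the two kinds of mixing have different thresholds. For logarithmic rates we find the exact threshold on these boxes. The counterexamples are stationary, and each observation is uniform on the unit cube. For the supremum over all of $\mathbb R^p$ we give a sufficient condition, which needs a bounded density on the cube and faster mixing.

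**2. Results.** The dimension $p=p_n$, the law of the sample and the set $C$ may all depend on $n$. Let $\mathcal M_s^t=\sigma(X_s,\dots,X_t)$ and, for $1\le g<n$,

$$\alpha(g)=\max_t\sup_{A\in\mathcal M_1^t,\ B\in\mathcal M_{t+g}^n}|P(A\cap B)-P(A)P(B)|,$$

$$\beta(g)=\max_tE\sup_{B\in\mathcal M_{t+g}^n}|P(B\mid\mathcal M_1^t)-P(B)|.$$

A *rate* is a nonincreasing function $a:[1,\infty)\to(0,1/2]$ tending to $0$. In the following assumptions, the rate $a$ and the constants $\nu,\gamma\ge1$ do not depend on $n$.

(H1) (a) $\beta(g)\le a(g)$ for all $g<n$. (b) $\alpha(g)\le a(g)$ for all $g<n$.

(H2) $C=\prod_j[x_j^-,x_j^+]$ is a box, possibly unbounded, and the marginals $F^j$ of $F$ satisfy

$$\sum_{j=1}^p\big(F^j(x_j^+)-F^j(x_j^-)\big)\le\nu .$$

This holds in the following cases:

i) The marginal densities are bounded by $\gamma$, and the side lengths of $C$ add up to at most $\nu/\gamma$.

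ii) The marginals are uniform on $[0,1]$ and $C=C_p:=[1-1/p,1]^p$. The orthants with corner in $C_p$ still have Vapnik–Chervonenkis dimension $p$.

iii) $X_1\ge0$ has at most $\nu$ nonzero coordinates on average, and $C=[0,\infty)^p$. Here $\Delta_n(C)=\Delta_n(\mathbb R^p)$.

(H3) $X_1$ takes its values in $[0,1]^p$ and has a density bounded by $\gamma$.

**Theorem 1.** *Assume (H1b) and (H2). If $n\ge3$ and $K=n/((1+\nu)p\log^2n)\ge2^{16}$, then*

$$E\Delta_n(C)\le\frac{75(1+\nu)\log n}{\log K\cdot\log(1/a(\sqrt K))}+4K^{-1/32}.\tag{2.1}$$

**Theorem 2.** *Let $a$ be a rate. Suppose that at least one of the conditions $n/p\to\infty$ and*

$$\frac{\log(n/p)\cdot\log(1/a(n))}{\log n}\to+\infty\tag{2.2}$$

*fails. Then there is $c>0$ such that, for infinitely many $n$, some strictly stationary sequence of vectors uniform on $[0,1]^p$ satisfies $\alpha(1)\le a(n)$, hence (H1b), and $E\Delta_n(C_p)\ge c$. If $n/p\not\to\infty$, independent vectors will do.*

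Let $R_n^\beta(a)$ and $R_n^\alpha(a)$ be the suprema of $E\Delta_n(C)$ over all samples and boxes satisfying (H2) together with (H1a) and (H1b) respectively. Part (i) below is classical and is included for comparison.

**Corollary.** *(i) For any rate $a$, $R_n^\beta(a)\to0$ if and only if $p=o(n)$.*

*(ii) $R_n^\alpha(a)\to0$ for every rate $a$ if and only if $\limsup\log p/\log n<1$.*

*(iii) If $a(t)$ is, for large $t$, a negative power of $\log t$ or of an iterated logarithm, then $R_n^\alpha(a)\to0$ if and only if (2.2) holds.*

For example, if $a(t)=(\log t)^{-b}$ for large $t$, the admissible dimensions are exactly those of the form $p=n^{1-\omega_n/\log\log n}$ with $\omega_n\to\infty$.

**Theorem 3.** *Assume (H1b), (H3) and $p\ge2$. If there are positive integers $g=g_n$ with $gp\log p=o(n)$ and $\log(1/a(g))/\log p\to\infty$, then $E\Delta_n(\mathbb R^p)\to0$.*

Under (H3), Theorem 3 allows $p=n^{o(1)}$ at any polynomial rate, and $p\le n^{1-\delta}$ when $a$ decreases faster than every power.

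Two questions remain open. We do not know whether part (ii) of the Corollary holds on the whole space under (H3). At polynomial rates, Theorem 1 gives convergence when $\log(n/p)/\sqrt{\log n}\to\infty$, and we do not know whether $p=o(n)$ suffices.

**3. Proofs.** Theorem 1 rests on an entropy inequality (Lemma 2), and Theorem 2 on a process of sparse linear equations modulo 2 (Lemmas 3–5). We write $H$ for entropy and $I$ for mutual information, and use two standard facts.

First, if $U$ and $V$ take values in intervals of lengths $l$ and $l'$, then

$$|\operatorname{Cov}(U,V)|\le ll'\,\alpha(\sigma(U),\sigma(V)).\tag{3.1}$$

Hence the coefficients $\alpha(g)$ do not increase when each observation is transformed using its own independent randomness.

Second, let $V^*$ be a fresh draw from the conditional law of $V$ given $A$. Pinsker's inequality gives, for $|\phi|\le1$,

$$|E\phi(V,Y)-E\phi(V^*,Y)|\le\sqrt{2I(V;Y\mid A)}.\tag{3.2}$$

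Bounding the effect of a data-dependent choice by mutual information is a known device; see Xu and Raginsky [15].

**Lemma 1** (Dehling and Philipp [9]). *If $U,V$ take values in the unit ball of a separable Hilbert space, then $|E\langle U,V\rangle-\langle EU,EV\rangle|\le10\,\alpha(\sigma(U),\sigma(V))$.*

**Lemma 2.** *Let $Y_1,\dots,Y_m$ have a common law $\mu$ with finite support and entropy at most $h_0$, where $h_0\ge1$. Suppose that their coefficient $\alpha(1)$ is at most $\alpha\in(0,1)$. Let $W$ be a finite-valued variable with entropy at most $h_1>0$, and suppose that $\lambda=\log(m/(h_0h_1))>0$. Then, for every $\chi$ with values in $[0,1]$,*

$$\frac1m\sum_{t=1}^mE\Big[\chi(W,Y_t)-\sum_y\chi(W,y)\mu(y)\Big]\le\frac{8h_0/\lambda+11}{\log(1/\alpha)}+3\exp(-\lambda/8).$$

*Proof.* Form a sequence $Z$ by keeping each $Y_t$ with probability $\theta$, independently of everything else, and replacing the other terms by a blank. Put

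$$A_t=(Z_s)_{s<t},\quad B_t=(Z_s)_{s>t},\quad u_t(y)=P(Y_t=y\mid A_t),\quad v_t(y)=P(Y_t=y\mid B_t).$$

Let $q=\alpha^{-1/4}$. Call $y$ *heavy* at time $t$ if $u_t(y)>q^2\mu(y)$, and let $\pi_t$ be the probability that $Y_t$ is heavy. A bar denotes an average over $t$.

*First step: choice of $\theta$.* Let

$$\Phi(\theta)=\sum_{S\subset\{1,\dots,m\}}\theta^{|S|}(1-\theta)^{m-|S|}H((Y_t)_{t\in S}).$$

The chain rule and differentiation give

$$\frac{\Phi(\theta)}\theta=\sum_tH(Y_t\mid A_t)=\sum_tH(Y_t\mid B_t),\qquad\Phi'(\theta)=\sum_tH(Y_t\mid A_t,B_t).$$

The last identity is the one behind the area theorem of coding theory [3]. Put

$$G_t=\tfrac12H(Y_t\mid A_t)+\tfrac12H(Y_t\mid B_t)-H(Y_t\mid A_t,B_t).$$

Then $\bar G=-\theta\frac{d}{d\theta}\frac{\Phi}{m\theta}$, and $0\le\Phi/(m\theta)\le h_0$. Integrating against $d\theta/\theta$, we find $\theta\in[\exp(-\lambda/2),1]$ with $\bar G\le2h_0/\lambda$. Fix this value.

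Let $\omega_t(y)=q\sqrt{u_t(y)v_t(y)}$ for heavy $y$, and $\omega_t(y)=\sqrt{u_t(y)v_t(y)}$ otherwise. Gibbs' inequality gives

$$H(Y_t\mid A_t,B_t)\le-E\log\omega_t(Y_t)+E\log\sum_y\omega_t(y).$$

Therefore $\pi_t\log q\le G_t+\log E\sum_y\omega_t(y)$.

The vectors $U=\sqrt{u_t}\,1_{\rm heavy}$ and $V=\sqrt{v_t}$ lie in the unit ball of $\ell^2$, and depend on $A_t$ and $B_t$ respectively. Since $U(y)\le u_t(y)/(q\sqrt{\mu(y)})$, we have $\|EU\|\le1/q$. By Lemma 1,

$$E\sum_y\omega_t(y)\le1+qE\langle U,V\rangle\le2+10\alpha q\le12.$$

It follows that

$$\bar\pi\le\frac{8h_0/\lambda+10}{\log(1/\alpha)}.\tag{3.3}$$

*Second step: prediction from both sides.* Let $T$ be any variable such that the erasures are independent of $(T,Y)$. Then

$$\theta\sum_tI(T;Y_t\mid A_t)=\theta\sum_tI(T;Y_t\mid B_t)=I(T;Z)\le I(T;Y).\tag{3.4}$$

Form $Z'$ and $B'_t$ in the same way as $Z$ and $B_t$, with new erasures and with $\theta'=(h_1\theta/(mh_0))^{1/2}\le1$ in place of $\theta$. Note that $I(Z';Y)\le\theta'mh_0$. Apply (3.4) to $Z'$ with $T=W$, and to $Z$ with $T=Z'$. This shows that $I(W;Y_t\mid B'_t)$ and $I(B'_t;Y_t\mid A_t)$ both have average at most

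$$(h_0h_1/(m\theta))^{1/2}\le\exp(-\lambda/4).$$

Put $\phi(w,y)=\chi(w,y)-E\chi(W,y)$ and $\psi_t(y)=E[\phi(W,y)\mid B'_t]$. We must bound the average of $E\phi(W,Y_t)$. By (3.2) we may replace this term by $E\psi_t(Y_t)$, and then by $E\sum_y\psi_t(y)u_t(y)$. The total average error is at most $2\sqrt2\exp(-\lambda/8)$.

In the last sum, the heavy $y$ contribute at most $\pi_t$. Each $\psi_t(y)$ is centred and ranges over an interval of length 1. So, by (3.1), the other $y$ contribute at most $q^2\alpha=\sqrt\alpha\le1/\log(1/\alpha)$. Now use (3.3). ∎

The counterexample needs a clock that never stops for long, but whose future is almost uncorrelated with its past.

**Lemma 3.** *For each integer $r\ge6$ there is a strictly stationary sequence $(\xi_i)_{i\in\mathbb Z}$ of nonnegative integers with $E\xi_0\le1/2$, in which any $16r+1$ consecutive terms add up to at least $r$. The maximal correlation $\rho$ between $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge1}$ satisfies $\rho^2\le2^{11}r^32^{-r}$.*

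*Proof.* Let the $\eta_i$ be independent, equal to $1$ with probability $1/4$, to $r$ with probability $\kappa=1/(8r)$, and to $0$ otherwise. Call $i$ *forced* if $\xi_{i-16r}+\dots+\xi_{i-1}<r$. Set $\xi_i=r$ if $i$ is forced, and $\xi_i=\eta_i$ otherwise.

The recursion forgets its past whenever $\eta_i=r$. It therefore defines a stationary sequence in which $\xi_i$ depends only on $(\eta_l)_{l\le i}$. Since $\xi_i\ge\eta_i$, Hoeffding's inequality shows that an index is forced with probability at most $2^{-r}$. Hence $E\xi_0\le3/8+r2^{-r}\le1/2$.

Let $P_x$ be the law of the future given the past $x$, and let $P_*$ be this law when $\xi_0=r$. At most one of the indices $1,\dots,16r$ is forced, and under $P_*$ none is. Later transitions do not involve $x$. Thus $dP_x/dP_*\le1/\kappa$, and the total variation distance between $P_x$ and $P_*$ has mean at most $16r2^{-r}$. Consequently

$$E\int(dP_x/dP_*-1)^2dP_*\le32r2^{-r}/\kappa .$$

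Let $f$ be a centred function of the future. Since $P(\xi_0=r)\ge\kappa$, we have $P_*f^2\le Ef^2/\kappa$. By Cauchy–Schwarz,

$$\operatorname{Var}(P_xf)\le E(P_xf-P_*f)^2\le32r2^{-r}\kappa^{-2}Ef^2.\qquad∎$$

Identify subsets of $\{1,\dots,p\}$ with vectors of $\mathbb F_2^p$, and let $\mathcal E_k$ be the family of $k$-element subsets. To *draw from* a family of vectors means to choose uniformly an element of $\mathcal E_k$ orthogonal to all of them. If there is none, we choose uniformly in $\mathcal E_k$.

In Lemmas 4 and 5, $k\ge3$ is fixed, $p$ is large, and constants depend only on $k$. Lemma 4 is a comparison with a planted model, a familiar method for random constraint problems [1].

**Lemma 4.** *There is $\delta_k>0$ with the following property. Let $(v_i)$ be independent uniform vectors of $\mathbb F_2^p$, and let $I_1,\dots,I_s$ be sets of $D$ indices each, with $s\le\delta_kp$. Given $v$, draw $e_l$ from $(v_i)_{i\in I_l}$, independently for $l\le s$. Then the law $P$ of $(v,e)$ is within $O(2^Dp^{2-k/2})$ in total variation of the following law $Q$: the $e_l$ are independent and uniform on $\mathcal E_k$, and given $e$ the $v_i$ are independent, each uniform among the vectors orthogonal to all $e_l$ with $i\in I_l$.*

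*Proof.* We may discard the indices outside $\bigcup I_l$. Let $\varepsilon$ be the probability that $s+2$ independent uniform elements of $\mathcal E_k$ are linearly dependent. If $w$ of them add up to zero, their union has at most $kw/2$ points. Hence

$$\varepsilon\le\sum_{w=2}^{s+2}\Big(\frac{3p}w\Big)^w\Big(\frac{6p}{kw}\Big)^{kw/2}\Big(\frac{kw}{2p}\Big)^{kw}=\sum_{w=2}^{s+2}\Big(\frac{c_kw}p\Big)^{(k/2-1)w}.$$

For small $\delta_k$ the terms decrease geometrically, so $\varepsilon=O(p^{2-k})$.

Let $2^{-D}(1+\zeta_l)$ be the proportion of $\mathcal E_k$ orthogonal to $(v_i)_{i\in I_l}$. At points of the support of $Q$ where the $e_l$ are linearly independent, $P/Q=\prod_l(1+\zeta_l)^{-1}$. Since $1-1/z\le\log z$, the total variation distance is at most $\varepsilon+\sum_lE_Q|\zeta_l|$.

Take two further independent uniform elements $e',e''$ of $\mathcal E_k$, and let $\iota',\iota''$ indicate their orthogonality to $(v_i)_{i\in I_l}$. Then

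$$E_Q\zeta_l^2=E_Q(2^D\iota'-1)(2^D\iota''-1).$$

Given linearly independent $e_1,\dots,e_s,e',e''$, the two indicators are independent with mean $2^{-D}$. Therefore $E_Q\zeta_l^2\le4^D\varepsilon$, and the distance is at most $\varepsilon+s2^D\sqrt\varepsilon$. ∎

**Lemma 5.** *Let $m=\lfloor\delta_kp/2\rfloor$. Let $r\ge6$ and $L\ge1$ be integers with $m\ge8r$ and $2^Lm\ge n$, and put $D=17r(L+1)$. There are a strictly stationary sequence $(e_t)_{t\in\mathbb Z}$ of uniform elements of $\mathcal E_k$ and a uniform vector $\sigma\in\mathbb F_2^p$ such that*

$$E(-1)^{|e_t\cap\sigma|}\ge\tfrac12\quad(1\le t\le n),\qquad\alpha(1)=O\big(r^{3/2}2^{-r/2}+2^{D/2}p^{1-k/4}\big).$$

*Proof.* Take independent sequences $\xi^0,\dots,\xi^L$ indexed by $\mathbb Z$. The first consists of independent Bernoulli variables of mean $8r/m$, and the others are as in Lemma 3. Define $\Sigma_j:\mathbb Z\to\mathbb Z$ by $\Sigma_j(0)=0$ and $\Sigma_j(i)-\Sigma_j(i-1)=\xi_i^j$. Put $N_j=\Sigma_j\circ\dots\circ\Sigma_0$.

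Independently, take independent uniform vectors $v_{j,i}\in\mathbb F_2^p$ for $0\le j\le L$ and $i\in\mathbb Z$. Say that $v_{j,i}$ is *alive* at time $t$ if

$$N_j(t)-17r<i\le N_j(t).$$

Given all of this, draw the $e_t$ independently, each from the $D$ vectors alive at time $t$.

By symmetry $e_t$ is uniform on $\mathcal E_k$. A unit time shift moves $\xi^0$ by $1$, each later $\xi^j$ by $N_{j-1}(1)$, and $v_{j,\cdot}$ by $N_j(1)$. Each of these amounts depends only on earlier sequences in the construction, so the joint law is preserved. Thus $(e_t)$ is stationary.

Let $\sigma=v_{L,0}$. Given the clocks $\xi$, the mean of $(-1)^{|e_t\cap\sigma|}$ is $1$ if $\sigma$ is alive at time $t$, and $0$ otherwise. Since $EN_L(n)\le(8rn/m)2^{-L}\le8r$, Markov's inequality gives the first assertion.

Now let $f$ and $f'$ be indicators depending on $(e_t)_{t\le0}$ and $(e_t)_{t\ge1}$ respectively. Their conditional means given $\xi$ depend on $(\xi_i^j)_{i\le0}$ and $(\xi_i^j)_{i\ge1}$ respectively. By the Csáki–Fischer theorem, the maximal correlation of a product of independent pairs is the largest of their maximal correlations [5, Theorem 5.1]. So these means have covariance $O(r^{3/2}2^{-r/2})$. It remains to bound the covariance given $\xi$, and we fix $\xi$ from now on.

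List the vectors alive at time $0$ as $w_1,\dots,w_D$, by decreasing $j$ and then by increasing $i$. Each vector is alive during an interval of time, so $f$ and $f'$ are independent given $w$. Put $\varphi=E[f\mid w]$ and $\psi=E[f'\mid w]$. Let $\partial_l$ denote martingale differences along $w_1,\dots,w_D$, with $\partial_l=0$ for $l>D$. Then

$$\operatorname{Cov}(f,f')=\sum_{l=1}^DE[\partial_l\varphi\,\partial_l\psi].\tag{3.5}$$

*The terms $l\le D-r$.* We give $w_l=v_{j,i}$ a set of $r$ partners among $w_{l+1},\dots,w_{l+2r}$.

- If $i\le-r$, the partners are $v_{j,i+1},\dots,v_{j,i+r}$. They are alive at every time $t\ge1$ at which $w_l$ is alive.
- If $i>-r$, then $j\ge1$, and the partners are the $v_{j-1,i'}$ with $-17r<i'\le-16r$. They are alive at every time $t\le0$ at which $w_l$ is alive, because $N_j(t)>-r$ implies $N_{j-1}(t)\ge-16r$ by Lemma 3.

Consider the $2^r$ measure-preserving substitutions that add to $w_l$ a linear combination of its partners. In the first case they preserve the span of the living vectors at all $t\ge1$, so they preserve $\psi$. In the second case they preserve $\varphi$.

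In the first case, let $d$ be the average of $\partial_l\psi$ over these substitutions. Invariance gives $\|\partial_l\psi\|_2^2=E[\psi d]$. Given $w_1,\dots,w_{l-1}$, the $2^r$ images of $w_l$ are uniform and pairwise independent. Hence $d$ has conditional mean zero and $\|d\|_2^2=2^{-r}\|\partial_l\psi\|_2^2$. Since $d$ depends only on $w_1,\dots,w_{l+2r}$, Cauchy–Schwarz gives

$$\|\partial_l\psi\|_2^2\le2^{-r}\sum_{l'=l}^{l+2r}\|\partial_{l'}\psi\|_2^2 .$$

The sum of $\|\partial_l\psi\|_2^2$ over the indices of the first kind is thus at most $(2r+1)2^{-r}$. The same holds for $\varphi$ and the indices of the second kind. So these terms contribute $O(r^{1/2}2^{-r/2})$ to (3.5).

*The last $r$ terms.* Let $y=(w_{D-r+1},\dots,w_D)$, let $z$ denote all the other $v_{j,i}$, and put $\Psi(y,z)=E[f\mid y,z]$. Let $y'$ be an independent copy of $y$. By Cauchy–Schwarz and Jensen's inequality, the square of the remaining contribution is at most

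$$E\big(\Psi-E[\Psi\mid z]\big)^2=E\Psi(y,z)^2-E[\Psi(y,z)\Psi(y',z)].\tag{3.6}$$

By Chernoff's bound, $N_0(-m)\le-r$ except on a set of clocks of probability at most $2^{-r}$. Assume this inequality. Then no vector of $y$ is alive at a time $t\le-m$. Hence $\Psi=E[u(z,\mathbf e)\mid y,z]$, where $\mathbf e=(e_t)_{-m<t\le0}$ and $0\le u\le1$.

Both terms on the right of (3.6) have the form $E[u(z,\mathbf e)u(z,\mathbf e')]$. Here $\mathbf e'$ is a second set of draws, made with $y$ in the first term and with $y'$ in the second. Apply Lemma 4 with $s=2m$ to each. The two laws $Q$ give the same law to $(z,\mathbf e,\mathbf e')$, so (3.6) is $O(2^Dp^{2-k/2})$. Adding the estimates proves the lemma. ∎

**Proof of Theorem 1.** Apply the randomized quantile transformation to each coordinate. This preserves (H1b) and (H2) and can only increase $\Delta_n(C)$. We may therefore assume that the marginals are uniform and that $C\subset[0,1]^p$.

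Cut each side of $C$ into $n$ equal intervals. By monotonicity, as in [13], $\Delta_n(C)$ exceeds the maximum of $|F_n-F|$ over the grid by at most $\nu/n\le1/K$. Let $W$ consist of a maximizing grid point and the sign of $F_n-F$ there. Its entropy is at most $\log(2(n+1)^p)\le h_1:=2p\log n$.

Let $Y_t^j\in\{1,\dots,n\}$ be the number of the interval of $(x_j^-,x_j^+]$ containing $X_t^j$, with $Y_t^j=0$ if there is none. Let $Y_t$ consist of these numbers and $1_{[X_t\le x^+]}$. It determines $1_{[X_t\le x]}$ at every grid point.

Gibbs' inequality, with weight $1$ at $0$ and weight $1/(np)$ elsewhere, gives $H(Y_t^j)\le(x_j^+-x_j^-)\log(np)+1/p$. Since $p\le n$,

$$H(Y_t)\le\log2+1+\nu\log(np)\le h_0:=2(1+\nu)\log n .$$

Split $1,\dots,n$ into residue classes modulo $\lceil\sqrt K\rceil$. Each class has $m\ge n/(4\sqrt K)$ elements, and its coefficient $\alpha(1)$ is at most $a(\sqrt K)$. Since $h_0h_1=4n/K$,

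$$\lambda\ge\log(\sqrt K/16)\ge\tfrac14\log K .$$

Apply Lemma 2 to each class. For $\chi(W,\cdot)$ take the indicator of the maximizing orthant or of its complement, according to the sign. Averaging over the classes and using $K\le n$ gives (2.1). ∎

**Proof of Theorem 2.** Let $(e_t)$ be a stationary sequence of uniform elements of $\mathcal E_k$, and let $\sigma$ be a random subset of $\{1,\dots,p\}$. Independently for each $t$, choose a size with the binomial law $(p,1/p)$. Let $T_t=e_t$ if this size is $k$, and otherwise let $T_t$ be a uniform subset of that size.

Take the coordinates $X_t^j$ conditionally independent, uniform on $(1-1/p,1]$ for $j\in T_t$ and uniform on $[0,1-1/p]$ otherwise. Then $(X_t)$ is stationary, each $X_t$ is uniform on $[0,1]^p$, and $\alpha(1)$ has not increased.

For $z\in[0,1]$, choose a random vertex $x$ of $C_p$. Independently for each $j\in\sigma$, put $x_j=1-1/p$ with probability $1-z$. Set all other coordinates equal to $1$. Let $b_k$ be the binomial probability of the size $k$, and let $e$ be an independent uniform element of $\mathcal E_k$. Then

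$$R(z):=E[F_n(x)-F(x)]=\frac{b_k}n\sum_{t=1}^nE\big[z^{|e_t\cap\sigma|}-z^{|e\cap\sigma|}\big].\tag{3.7}$$

This polynomial has degree at most $k$, and $|R|\le E\Delta_n(C_p)$ on $[0,1]$. Also $b_k\to\exp(-1)/k!$ as $p\to\infty$.

*First case: $n/p$ is bounded along a subsequence.* Take $k=1$, independent $e_t$, and for $\sigma$ the complement of $e_1\cup\dots\cup e_n$. The $X_t$ are independent, and $R(0)=b_1(1-1/p)^n$ stays away from zero along the subsequence.

*Second case: $n/p\to\infty$ and (2.2) fails.* Along a subsequence,

$$\log(n/p)\log(1/a(n))\le B\log n$$

for some constant $B>0$. Both factors tend to infinity, so $p=n^{1-o(1)}$ and $a(n)=n^{-o(1)}$. Fix $k\ge200B+8$ and apply Lemma 5 with

$$r=\lceil4\log_2(1/a(n))\rceil,\qquad L=\lceil\log_2(n/m)\rceil\sim\log_2(n/p).$$

Its hypotheses hold for large $n$. Since $68/\log2<100$, we eventually have $2^D\le p^{100B}$. Hence $\alpha(1)\le o(a(n))+O(1/p)\le a(n)$.

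Since $\sigma$ is uniform, $E(-1)^{|e\cap\sigma|}=0$, and (3.7) gives $R(-1)\ge b_k/2$. Lagrange interpolation gives $|R(-1)|\le c'_k\max_{[0,1]}|R|$, where $c'_k$ depends only on $k$. Therefore $E\Delta_n(C_p)\ge b_k/(2c'_k)$. ∎

**Proof of the Corollary.** (i) By Berbee's lemma [4], each residue class modulo $g\le n$ can be coupled with an independent sample so that each term is changed with probability at most $a(g)$. Orthants have Vapnik–Chervonenkis dimension $p$, so $E\Delta_n(\mathbb R^p)\le a(g)+O(\sqrt{gp/n})$. Take $g=\lceil\sqrt{n/p}\rceil$. Necessity is the last assertion of Theorem 2.

(ii) If $p\le n^{1-\delta}$, then $\log n/\log K$ is bounded and (2.1) tends to zero. Conversely, let $\limsup\log p/\log n\ge1$. By Theorem 2 we may assume $n/p\to\infty$. Along a subsequence, $\log n/\log(n/p)$ increases to infinity. Choose a rate for which $\log(1/a(n))$ equals this quantity on the subsequence. Then (2.2) fails, and Theorem 2 applies.

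(iii) Necessity follows from Theorem 2. For these rates, (2.2) implies that $\log(n/p)\ge\log n/\log\log n$ eventually. Hence $\log K\sim\log(n/p)$ and $\log a(\sqrt K)\sim\log a(n)$, so (2.1) tends to zero. ∎

**Proof of Theorem 3.** Fix $\varepsilon>0$ and use the grid of step $1/M$ in $[0,1]^p$, where $M=\lceil\gamma p/\varepsilon\rceil$. Restricting the supremum to the grid costs at most $\varepsilon$. Choose $\tau>0$, and then an even $k$, such that

$$\gamma\big(\exp(-\tau)+(\tau+1)^k/k!\big)\le\varepsilon .$$

For each grid point $x$ we construct functions $l_x\le1_{[0,x]}\le u_x$ by Bonferroni's inequalities, as in [10].

- If $\sum_j(1-x_j)\le\tau+1$, expand $\prod_j(1-1_{[y_j>x_j]})$ and truncate at the orders $k-1$ and $k$.
- Otherwise, select coordinates over which the sum of the $1-x_j$ lies in $(\tau,\tau+1]$. Let $u_x$ be the truncation at order $k$ of the product over these coordinates, and let $l_x=0$.

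In both cases (H3) gives $\int(u_x-l_x)\,dF\le\varepsilon$. All these functions are combinations, with coefficients in $\{0,\pm1\}$, of a fixed list of at most $N=(1+p(M+1))^k$ indicators.

Let $W$ again be a maximizing grid point with its sign, so that $H(W)=O(p\log p)$. Let $A_t=(X_{t-g},X_{t-2g},\dots)$. The chain rule gives $\sum_tI(W;X_t\mid A_t)\le gH(W)$.

Write the maximum over the grid as an average of $n$ terms. By (3.2), we may replace $W$ in the $t$-th term by a fresh draw $W_t$ from its law given $A_t$. The average error is $O(\sqrt{gp\log p/n})$.

Now $\alpha(\sigma(W_t),\sigma(X_t))\le a(g)$. Replace the indicator of the orthant by $u_x$ or $l_x$, according to the sign, and apply (3.1) to each of the $N$ coefficients. We obtain

$$E\Delta_n(\mathbb R^p)\le2\varepsilon+O\big(\sqrt{gp\log p/n}\big)+2Na(g).$$

For fixed $\varepsilon$ we have $N=p^{O(1)}$, so the last two terms tend to zero. ∎
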